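\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{rem}[defi]{Remark}
\newtheorem{assumption}[defi]{Assumption}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\st}{st}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{The Dantzig selector for diffusion processes\\ with an omitted covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Dantzig selector for a diffusion whose log-volatility is a sparse linear combination of $p_n\ge n$ Brownian covariates plus an unobserved It\^o process. Omitting this process makes the quasi-likelihood estimator inconsistent even when the true support is known. We prove that the Dantzig selector with tuning parameter $\gamma_n$ converges to an explicit soft thresholding of the true value, and that it is $l_2$ consistent if and only if $\gamma_n\log p_n\to0$. In that case the irrelevant covariates reconstruct the omitted process through the Hodrick--Prescott filter. If $p_n$ grows polynomially, $l_q$ consistency holds exactly for $q\ge2$. We also find the exact error of the estimator when nothing is omitted.
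\end{abstract}

\section{Introduction}
The aim of this paper is to find out what the Dantzig selector for a diffusion coefficient estimates when a covariate has been left out of the model. Let $X$ solve
\begin{equation}\label{model}
X_t=X_0+\int_0^tb(X_s)ds+\int_0^t\sigma_sdW_s,\qquad \sigma_t=\exp(\theta_0^TZ_t+U_t),
\end{equation}
where $W$ is a Brownian motion, $Z=(Z^1,\ldots,Z^p)$ is a vector of covariates, and $\theta_0$ has $S$ non-zero components. The processes $X$ and $Z$ are recorded at the times $t_k=k/n$, $0\le k\le n$, and $p=p_n\ge n$. The It\^o process $U$ is never observed, and the model is fitted as though $U=0$.

The case $U=0$ was introduced by Fujimori and Nishiyama (2017). They combined the Dantzig selector of Cand\`es and Tao (2007) with the quasi-likelihood of Genon-Catalot and Jacod (1993). For bounded covariates whose compatibility factor stays away from zero, they obtained $l_q$ consistency for every $q\in[1,\infty]$. Their volatility equation has no error term, and on a fixed time interval such a term does not average out. It produces a spurious regression in the sense of Granger and Newbold (1974), and the quasi-likelihood estimator fails even if the support of $\theta_0$ is known (Remark \ref{oracle}).

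Dantzig selectors for other models of stochastic processes have since been studied by Fujimori (2019) and Fujimori and Tsukuda (2024). The results closest to ours concern the LASSO for linear regression on many random walks. Wijler (2022) and Mei and Shi (2024) bounded the restricted eigenvalue from below, the latter by a multiple of $1/(S\log p)$, and deduced upper bounds on the error. These results require stationary regression errors. Gao {\it et al}.\ (2024) discuss the difficulties that a spurious regression causes for the LASSO. It is also known that irrelevant regressors can imitate a signal or regularize an estimator. Phillips (1998) represented one Brownian path by independent ones, Moscoso {\it et al}.\ (2020) appended random columns to absorb noise in $l_1$ minimization, and Kobak {\it et al}.\ (2020) showed that random covariates act as a ridge penalty.

We take the covariates to be independent Brownian motions with arbitrary bounded drifts, and we determine the limit of the Dantzig selector. It is $\theta_0$ soft thresholded at an explicit level, which vanishes exactly when $\gamma_n\log p_n\to0$. The irrelevant covariates thus remove the omitted variable bias. They do so by forming the trend of Hodrick and Prescott (1997) for $U$, at the price of $l_1$ consistency. The same proof gives the exact error constant when $U=0$. To our knowledge, neither consistency under such an omission nor exact limits for this estimator were known. The parameter $\theta_0$ could also be estimated from the covariation of $\log\sigma$ and $Z$, in the manner of Wang and Mykland (2014), but our subject is the unmodified Dantzig selector. Our covariates are not uniformly bounded, and we assume no compatibility condition.

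Section 2 contains the assumptions, the estimator and the equations which define its limit. The theorems are stated in Section 3 and proved in Section 4. Our proofs use a form of the quotient property of Gaussian matrices (Gluskin (1988), Wojtaszczyk (2010)). They also use the fact that an $l_1$-penalized estimator satisfies the Dantzig constraint, as in Bickel {\it et al}.\ (2009).

We write $\|\cdot\|_q$ for the $l_q$ norm, and $h_T$ for the vector obtained from $h$ by setting the components outside $T$ to zero. Products and functions of vectors are taken componentwise. Soft thresholding is denoted by $\st(x,\tau):=\sgn(x)(|x|-\tau)_+$.

\section{Preliminaries}
Let $W,B^1,B^2,\ldots$ be standard Brownian motions for a filtration $\{\mathcal F_t\}$ to which all our processes are adapted.

\begin{assumption}\label{regularity}
The following hold for some constant $K$.
\begin{description}
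\item[$(i)$] The function $b$ is Lipschitz continuous, and $p_n\ge n$. The support $T_0$ of $\theta_0$ has $S\ge1$ elements, and the components of $\theta_0$ do not depend on $n$.
\item[$(ii)$] $Z_t^j=\int_0^t\mu_s^jds+B_t^j$, where $\mu^j$ is progressively measurable and $|\mu^j|\le K$.
\item[$(iii)$] $U$ is a continuous It\^o process with $U_0=0$ whose drift and diffusion coefficient are bounded by $K$. Its quadratic variation on $[0,1]$ is denoted by $Q$.
\item[$(iv)$] $(U,W),B^1,B^2,\ldots$ are mutually independent.
\end{description}
\end{assumption}
The covariates may interact through their drifts, $Q$ may be random, and $U$ may be correlated with $W$.

Put $Y_k:=n(X_{t_{k+1}}-X_{t_k})^2$. If $b$ and $U$ are ignored, the log-quasi-likelihood (up to a constant) and its normalized gradient are
\begin{align*}
l_n(\theta)&:=-\sum_{k=0}^{n-1}\Big\{\theta^TZ_{t_k}+\frac12Y_k\exp(-2\theta^TZ_{t_k})\Big\},\\
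\psi_n(\theta)&:=\frac1n\sum_{k=0}^{n-1}Z_{t_k}\{Y_k\exp(-2\theta^TZ_{t_k})-1\}.
\end{align*}
The Dantzig selector $\hat\theta_n$ is any measurable minimizer of $\|\theta\|_1$ over
\[\mathcal C_n:=\{\theta\in\mathbb R^{p_n}:\|\psi_n(\theta)\|_\infty\le\gamma_n\}.\]
This set is closed but need not be convex. To see that it is not empty, note that $X_t-X_{t-e}=\sigma_{t-e}(W_t-W_{t-e})+o_p(\sqrt e)$ as $e\downarrow0$. Conditioning on $\mathcal F_{t-e}$ with $t=t_{k+1}$ shows that $Y_k>0$ almost surely. Hence $l_n$ is bounded above, so $-l_n(\theta)/n+\gamma_n\|\theta\|_1$ has a minimizer, which lies in $\mathcal C_n$.

We describe the tuning parameter by the unique $m_n\in(0,p_n)$ such that
\[\gamma_n^2m_n^3=8\log(p_n/m_n).\]
It will play the role of an inverse bandwidth.

\begin{assumption}\label{tuning}
For some $c>0$, $\nu\in[0,\infty)$ and $\lambda\in[0,\infty]$,
\[m_n\ge n^c\ \text{ eventually},\qquad \frac{m_n^2}{2n}\to\nu,\qquad\gamma_n\log p_n\to\lambda^3.\]
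Moreover, $Q+\nu+\lambda>0$ almost surely.
\end{assumption}
Fujimori and Nishiyama (2017) take
\begin{equation}\label{FN}
\gamma_n=K_0n^{\alpha-1/2},\qquad K_0>0,\quad0<\alpha<1/2,
\end{equation}
and their dimension satisfies $\log p_n=o(n^{2\alpha})$. Then $m_n^3=o(n)$, and $m_n^3$ is at least a multiple of $n^{1-2\alpha}$. So the first two conditions hold with $\nu=0$. If $\alpha>1/6$, every value of $\lambda$ can occur.

\begin{defi}\label{limit}
Let $\lambda<\infty$. For $a>0$ and $\kappa\in[1/2,2]$, put
\begin{gather*}
\tau:=2\sqrt2\,\lambda a\kappa,\qquad\beta:=\theta_0-\st(\theta_0,\tau),\qquad\eta:=\st(\beta,2\sqrt2\,\lambda a),\\
\Phi:=Q+3\nu a^2+\|\beta-\eta\|_2^2+2\|\eta\|_2^2,\\
\Psi:=3Q+\nu a^2+\|\beta+\eta\|_2^2+2\|\beta\|_2^2.
\end{gather*}
We fix any solution $(a,\kappa)$, measurable in $Q$, of
\begin{equation}\label{system}
\Phi=8\sqrt2\,a^3,\qquad\kappa+(\kappa-1)_+=\sqrt{\Psi/\Phi}.
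\end{equation}
If $\lambda=\infty$, we put $\tau=\infty$, $\beta=\theta_0$, $\eta=0$ and define $a$ by the first equation. In both cases, $\Lambda:=a^2\sqrt{\Psi/\Phi}$.
\end{defi}
A solution exists. Indeed, $\Phi/a^2$ is positive, continuous and non-increasing in $a$, so the first equation has a unique root, which is continuous in $(\kappa,Q)$. Since $\eta_j$ lies between $0$ and $\beta_j$, termwise comparison gives $1/3\le\Psi/\Phi\le6$. The second equation therefore has a root in $[1/2,2]$, and the smallest root is measurable in $Q$.

\section{The limit of the estimator}
Our main results are the next three theorems.

\begin{thm}\label{coef}
Under Assumptions \ref{regularity} and \ref{tuning}, the following hold.
\begin{description}
\item[$(i)$] We have
\[\|\hat\theta_n-\st(\theta_0,\tau)\|_2\to^p0.\]
In particular, for each $q\in[2,\infty]$, the estimator is $l_q$ consistent if and only if $\gamma_n\log p_n\to0$.
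\item[$(ii)$] If $\lambda<\infty$, then $m_n\gamma_n/2\to\lambda$ and
\[\frac{m_n\gamma_n}2\|\hat\theta_n-\st(\theta_0,\tau)\|_1\to^p\Lambda.\]
Together with $(i)$, this excludes $l_1$ consistency for every $\lambda$.
\item[$(iii)$] If $\log p_n=O(\log n)$, then $\|\hat\theta_n-\theta_0\|_q\to^p0$ for $q\in[2,\infty]$, and $\|\hat\theta_n-\theta_0\|_q\to^p\infty$ for $q\in[1,2)$.
\end{description}
\end{thm}

The second theorem describes what the irrelevant covariates do. Put $\xi_k:=\sqrt n(W_{t_{k+1}}-W_{t_k})$.

\begin{thm}\label{fit}
Suppose that Assumptions \ref{regularity} and \ref{tuning} hold with $\lambda=0$, so that $a$ is the positive root of $8\sqrt2\,a^3=Q+3\nu a^2$. Let $f$ be the Hodrick--Prescott trend of $y_k:=U_{t_k}+(\xi_k^2-1)/2$, namely the minimizer of
\[\sum_{k=1}^{n-1}(y_k-f_k)^2+\Big(\frac n{am_n}\Big)^4\sum_{k=1}^{n-1}(f_{k+1}-2f_k+f_{k-1})^2\]
under the boundary conditions $f_0=0$ and $f_n=f_{n-1}$. Then
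\[\frac{m_n}n\sum_{k=1}^{n-1}\{(\hat\theta_n-\theta_0)^TZ_{t_k}-f_k\}^2\to^p0.\]
Moreover, the loss $\mathcal L_n:=n^{-1}\sum_{k=1}^{n-1}(\hat\theta_n^TZ_{t_k}-\log\sigma_{t_k})^2$ satisfies
\[m_n\mathcal L_n\to^p\frac3{8\sqrt2}\Big(\frac Qa+\nu a\Big).\]
\end{thm}

The third theorem concerns the correctly specified model.

\begin{thm}\label{exact}
Suppose that Assumption \ref{regularity} holds with $U=0$, that $\gamma_n$ is given by (\ref{FN}), and that $\gamma_n\log p_n\to0$. Then, for every $q\in(1,\infty]$,
\[\Big\|\frac{\hat\theta_n-\theta_0}{\gamma_n\log p_n}+(4+2\sqrt2)S\sgn(\theta_0)\Big\|_q\to^p0,\]
whereas
\[\frac{\|\hat\theta_n-\theta_0\|_1}{\gamma_n\log p_n}\to^p(6+4\sqrt2)S^2.\]
\end{thm}

\begin{rem}\label{oracle}\normalfont
Suppose that $Q>0$ and that $Z^j=B^j$ for $j\in T_0$. For such $j$, and locally uniformly in $\theta$ supported on $T_0$, the convergence of realized variance gives
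\[\psi_n^j(\theta)\to^p\int_0^1Z_t^j\{\exp(2U_t+2(\theta_0-\theta)^TZ_t)-1\}dt.\]
At $\theta=\theta_0$ the limit is, given $U$, a non-degenerate normal variable. Hence the quasi-likelihood estimator on the true support is inconsistent. When $\lambda=0$, thresholding $\hat\theta_n$ at a small constant recovers $T_0$, but refitting on the recovered set destroys consistency.
\end{rem}

\begin{rem}\normalfont
Let $Q>0$ be deterministic and $\log p_n=o(\sqrt n)$. The smallest limit of $\sqrt n\mathcal L_n$ in Theorem \ref{fit} is $3\sqrt Q/8$. It is attained when $\nu a^2=Q$, that is, for
\[\gamma_n\sim Q^{-1/4}n^{-3/4}\sqrt{\log(p_n/\sqrt n)}.\]
The Kalman smoother for a random walk with step variance $Q/n$, observed in noise of variance $1/2$, has mean squared error asymptotic to $\sqrt{Q/(8n)}$. Measured by sample size, the efficiency of the Dantzig selector relative to this benchmark is $8/9$.
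\end{rem}

\section{Proofs}
We drop the index $n$ from $p_n$ and $\gamma_n$, and treat two cases together. In {\it Case I} (Theorems \ref{coef} and \ref{fit}), put $\delta:=1$ and $m:=m_n$, and use Definition \ref{limit}. In {\it Case II} (Theorem \ref{exact}), put $\delta:=\gamma\log p$, $m:=2\log p$, $\nu:=0$, $\lambda:=1$ and
\begin{gather*}
a:=\sqrt2S,\qquad\Lambda:=(2+2\sqrt2)S^2,\\
\beta:=(4+2\sqrt2)S\sgn(\theta_0),\qquad\eta:=2\sqrt2S\sgn(\theta_0).
\end{gather*}
Let $r:=\sqrt{2\log(p/m)}$ and $\bar\theta:=\theta_0-\delta\beta$. In both cases, for some $c>0$ and large $n$,
\begin{equation}\label{scales}
m\to\infty,\quad\frac m{\delta^2}\ge n^c,\quad\frac{m^2}{2n\delta^2}\to\nu,\quad\lambda_n:=\frac{m\gamma}{2\delta}\sim\frac r{\sqrt m}.
\end{equation}
Since $m=O(\sqrt n)$ and $p\ge n$, we have $r^2\asymp\log p$. Also $\lambda_n\to\lambda$. In Case I this follows from $\lambda_n^3=\gamma\log(p/m)$, because $0<\lambda<\infty$ forces $\log p\asymp m$.

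By Definition \ref{limit} in Case I, and by substitution in Case II,
\begin{equation}\label{norms}
\Phi=8\sqrt2\,a^3,\qquad a\Psi=8\sqrt2\,\Lambda^2.
\end{equation}
If $\lambda<\infty$, we obtain in the same way
\begin{equation}\label{slack}
\begin{gathered}
\|\beta-\eta\|_\infty\le2\sqrt2\,\lambda a,\qquad\eta^T(\beta-\eta)=2\sqrt2\,\lambda a\|\eta\|_1,\\
a(\beta+\eta)=2\sqrt2\,\lambda\Lambda\chi.
\end{gathered}
\end{equation}
Here $\chi$ is supported on $T_0$, and for large $n$ each $\chi_j$ is a subgradient of $|\cdot|$ at $\bar\theta_j$.

Below, $C$ denotes a constant which may change from line to line. Random inequalities hold with probability tending to one, and the $o_p$ and $O_p$ terms do not depend on the free vector variables.

\subsection{Spectral estimates}
We identify a process with the vector of its values at $t_1,\ldots,t_{n-1}$, and write $Zh:=\sum_jh_jZ^j$ and $Bh:=\sum_jh_jB^j$. We equip $\mathbb R^{n-1}$ with
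\[\ip g{g'}:=\frac mn\sum_{k=1}^{n-1}g_kg_k',\qquad\|g\|:=\ip gg^{1/2}.\]
Let $(Dg)_k:=(n/m)(g_k-g_{k-1})$ with $g_0=0$, and let $A:=(D^TD)^{1/2}$. Then $\sqrt mAB^j$ is a standard Gaussian vector for this inner product, and
\begin{equation}\label{drift}
\|A(Z^j-B^j)\|\le K/\sqrt m.
\end{equation}
Put $\omega_i:=(2i-1)\pi/(2n-1)$ and $c_n^2:=4n/\{m(2n-1)\}$. For $1\le i\le n-1$, the orthonormal eigenvectors and the eigenvalues of $A$ are
\begin{equation}\label{eigen}
e_i(k)=c_n\sin(k\omega_i),\qquad s_i=\frac{2n}m\sin\frac{\omega_i}2\in\Big[\frac im,\frac{\pi i}m\Big].
\end{equation}
Moreover, $(De_i)_k=s_ic_n\cos((k-\frac12)\omega_i)$. Let $P_s$ be the projection onto the span of $\{e_i:s_i\le s\}$, and put $P_s^\perp:=I-P_s$. We also use the norm $\|g\|_*:=\|(I+A)^{1/4}g\|$, which satisfies $\|P_s^\perp g\|\le s^{-1/4}\|g\|_*$.

Define $w_k:=Y_k/\sigma_{t_k}^2$ and $\eps_k:=(\xi_k^2-1)/(2\delta)$.

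\begin{lem}\label{weights}
We have $\|w-\xi^2\|=o_p(\delta)$ and $\|w\|_\infty=O_p(\log n)$. For all $g$ and $g'$,
\[|\ip{(w-1)g}{g'}|\le o_p(1)\|g\|_*\|g'\|_*.\]
\end{lem}
\begin{proof}
Write $w_k=(\xi_k+\xi_k'+\xi_k'')^2$, where
\[\xi_k':=\sqrt n\int_{t_k}^{t_{k+1}}\Big(\frac{\sigma_t}{\sigma_{t_k}}-1\Big)dW_t,\qquad\xi_k'':=\frac{\sqrt n}{\sigma_{t_k}}\int_{t_k}^{t_{k+1}}b(X_t)dt.\]
The coefficients of $\log\sigma$ are bounded, so Burkholder's inequality gives $E|\xi_k'|^q\le C_qn^{-q/2}$ for all $q\ge2$. Also $\|\xi''\|_\infty=O_p(n^{-1/2})$. Hence $\|w-\xi^2\|=O_p(\sqrt{m/n})=O_p(\delta/\sqrt m)$ and $\|w-\xi^2\|_\infty=o_p(1)$. This proves the first two claims.

Divide the indices into consecutive blocks with lengths between $n^{1/4}$ and $3n^{1/4}$, and let $\Pi$ average over each block. Bernstein's inequality gives $\|\Pi(w-1)\|_\infty=o_p(1)$. Poincar\'e's inequality on each block gives $\|g-\Pi g\|\le Cn^{-1/4}\|Ag\|$. Applying the latter to $P_sg$ with $s=n^{1/5}$, we get $\|g-\Pi g\|\le Cn^{-1/20}\|g\|_*$. Replacing $g,g'$ by $\Pi g,\Pi g'$ now yields
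\[|\ip{(w-1)g}{g'}|\le\{\|\Pi(w-1)\|_\infty+Cn^{-1/20}\|w-1\|_\infty\}\|g\|_*\|g'\|_*.\qedhere\]
\end{proof}

We call $AU$, $\eps$ and $AB^j$ $(j\in T_0)$ the {\it sources}. Their {\it intensities} are $Q$, $\nu$ and $1$, respectively.

\begin{lem}\label{spectral}
Let $\zeta,\zeta'$ be sources, and let $\phi$ be a continuous function on $[0,\infty)$.
\begin{description}
\item[$(i)$] $E\ip\zeta{e_i}^2\le C/m$ for all $i$.
\item[$(ii)$] If $|\phi(x)|\le C/(1+x)$, then $\delta\|\phi(A)\zeta\|_\infty\to^p0$.
\item[$(iii)$] Let $|\phi(x)|\le C/(1+x^2)$. Then $\ip\zeta{\phi(A)\zeta}$ converges in probability to the intensity of $\zeta$ times $\pi^{-1}\int_0^\infty\phi(x)dx$. For distinct sources, $\ip\zeta{\phi(A)\zeta'}\to^p0$.
\end{description}
\end{lem}
\begin{proof}
For $\phi$ as in $(ii)$, (\ref{eigen}) and Schwarz's inequality give
\begin{equation}\label{sup}
\sum_i\phi(s_i)^2\le Cm,\qquad\|\phi(A)g\|_\infty\le C\|g\|.
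\end{equation}
The drift of $U$ contributes to $AU$ a vector of norm at most $K/\sqrt m$, so we may assume that $U$ is a martingale. Then $\ip\zeta{e_i}=\sum_{k=1}^n\tilde e_i(k)d_k$, where
\begin{align*}
d_k&=U_{t_k}-U_{t_{k-1}},&\tilde e_i(k)&=c_n\cos((k-\tfrac12)\omega_i)&&\text{for }\zeta=AU,\\
d_k&=(m/n)\eps_{k-1},&\tilde e_i(k)&=c_n\sin((k-1)\omega_i)&&\text{for }\zeta=\eps,
\end{align*}
and $AB^j$ is represented like $AU$. By (\ref{scales}), the $d_k$ are martingale differences with $E[|d_k|^q|\mathcal F_{t_{k-1}}]\le C_qn^{-q/2}$. The vectors $\tilde e_i$ are orthogonal, with $\sum_k\tilde e_i(k)^2=n/m$. This gives $(i)$.

Each component of $\phi(A)\zeta$ is a linear combination of the $d_k$ whose squared coefficients sum to at most $Cn/m$. By Burkholder's inequality its $L^q$ norm is at most $C_qm^{-1/2}$. Thus $\delta E\|\phi(A)\zeta\|_\infty\le C_qn^{1/q-c/2}$, and a large $q$ gives $(ii)$.

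For $(iii)$, note first that
\begin{equation}\label{indep}
\ip{AB^j}g=O_p(m^{-1/2})\|g\|\quad\text{if $g$ is independent of $B^j$}.
\end{equation}
This settles the pairs of $AB^j$ with another source. For the remaining pairs, write $\ip\zeta{\phi(A)\zeta'}=\sum_{k,l}H_{kl}d_kd_l'$, where
\[\sum_{k,l}H_{kl}^2=\frac{n^2}{m^2}\sum_i\phi(s_i)^2\le\frac{Cn^2}m.\]
Put $\Gamma_k:=E[d_kd_k'|\mathcal F_{t_{k-1}}]$, so that $|\Gamma_k|\le C/n$. By the orthogonality of martingale differences, the bilinear form equals $\sum_kH_{kk}\Gamma_k+O_p(m^{-1/2})$. The trigonometric product formulas give
\[H_{kk}=\frac{c_n^2}2\sum_i\phi(s_i)\{\alpha_i+{\rm Re}(z_ie^{2\sqrt{-1}k\omega_i})\},\qquad|z_i|=1,\]
with $\alpha_i=1$ for equal sources and $\alpha_i=-\sin(\omega_i/2)$ for the pair $AU,\eps$.

By Schwarz's inequality and Parseval's identity on $\mathbb Z/(2n-1)\mathbb Z$, the oscillating part contributes at most $Cm^{-1}\{\sum_i\phi(s_i)^2\}^{1/2}\to0$. For the pair $AU,\eps$, the other part contributes at most $Cn^{-1}\sum_i|\phi(s_i)|s_i\le Cmn^{-1}\log n\to0$. For equal sources, $\sum_k\Gamma_k$ converges in probability to the intensity, and $(c_n^2/2)\sum_i\phi(s_i)\to\pi^{-1}\int_0^\infty\phi$ by (\ref{eigen}) and dominated convergence.
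\end{proof}

Part $(i)$ and (\ref{eigen}) imply that, for $s\ge1$,
\begin{equation}\label{tails}
E\|(I+A)^{-3/4}\zeta\|^2\le C,\quad E\|P_s\eps\|^2\le Cs,\quad E\|A^{-1}P_s^\perp\eps\|^2\le C/s.
\end{equation}

We now define a candidate $f$ for the fit, its residual $\rho^*$ and a dual vector $v$. They are suggested by minimizing $\|Af\|$ subject to a bound on $\|A^{-1}(y-f)\|$, a problem whose Lagrange equation has order four. Put
\begin{gather*}
\bar A:=A/a,\qquad F:=(I+\bar A^4)^{-1},\qquad V:=U+Z\beta,\qquad y:=V+\eps,\\
y^\circ:=U+B\beta+\eps,\qquad f^\circ:=F(y^\circ+\bar A^2B\eta),\\
\rho^*:=y^\circ-f^\circ,\qquad f:=y-\rho^*,\qquad v:=A^2f^\circ.
\end{gather*}
If $\lambda=0$, then $\beta=\eta=0$, and $y$ and $f=Fy$ are those of Theorem \ref{fit}. The vectors $\rho^*$ and $v$ are measurable for $\mathcal G:=\sigma(U,W,B^j:j\in T_0)$. Direct calculation gives
\begin{equation}\label{dual}
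v=a^4A^{-2}\rho^*+a^2B\eta.
\end{equation}
By (\ref{drift}), we also have $\|A(f-f^\circ)\|=o_p(1)$.

\begin{lem}\label{certificate}
For $g=\rho^*-\eps$ and for $g=v$, we have $\|g\|_*=O_p(1)$ and $\delta\|g\|_\infty=o_p(1)$. Moreover, for $j\in T_0$,
\begin{align*}
\|A^{-1}\rho^*\|&\to^p1,&\ip{\rho^*}{Z^j}&\to^p\frac{\beta_j-\eta_j}{2\sqrt2\,a},\\
\|A^{-1}v\|=\|Af^\circ\|&\to^p\Lambda,&\ip v{Z^j}&\to^p\frac{a(\beta_j+\eta_j)}{2\sqrt2}.
\end{align*}
If $\lambda=0$, then $\|U-f\|^2\to^p3(Q/a+\nu a)/(8\sqrt2)$.
\end{lem}
\begin{proof}
In terms of the sources,
\begin{align*}
A^{-1}\rho^*&=F\{a^{-2}\bar A^2(AU+AB\beta)-a^{-2}AB\eta+a^{-1}\bar A^3\eps\},\\
Af^\circ&=F\{AU+AB\beta+\bar A^2AB\eta+a\bar A\eps\},\\
\rho^*-\eps&=F\{a^{-1}\bar A^3(AU+AB\beta)-a^{-1}\bar AAB\eta-\eps\}.
\end{align*}
These vectors and $v$ are linear combinations, with coefficients free of $n$, of the vectors $A^l(a^4+A^4)^{-1}\zeta$, $0\le l\le3$. The bound on $\|g\|_*$ therefore follows from (\ref{tails}).

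Locally uniformly in $a$, the derivative of $x^l/(a^4+x^4)$ in $a$ is $O((1+x)^{-5})$. By (\ref{sup}) and (\ref{tails}), the sup norms and inner products that we need are thus locally Lipschitz in $a$ with $O_p(1)$ constants. So Lemma \ref{spectral} applies although $a$ is random, and its part $(ii)$ bounds $\delta\|g\|_\infty$.

The limits follow from part $(iii)$, from (\ref{norms}), (\ref{drift}) and (\ref{indep}), and from the integrals
\[\frac{8\sqrt2}\pi\int_0^\infty\frac{x^l\,dx}{(1+x^4)^2}=\begin{cases}3&(l=0,6),\\1&(l=2,4),\end{cases}\qquad\frac{2\sqrt2}\pi\int_0^\infty\frac{x^l\,dx}{1+x^4}=1\quad(l=0,2).\]
For the last claim, note that $U-f=\rho^*-\eps$ when $\lambda=0$.
\end{proof}

\subsection{Some inequalities for the covariates}
\begin{lem}\label{design}
The following hold for all $h\in\mathbb R^p$, with $C$ independent of $s$.
\begin{description}
\item[$(i)$] $\|P_s^\perp Zh\|\le C(s^{-1/2}\|h\|_2+s^{-1}\lambda_n\|h\|_1)$, simultaneously for all $s\ge1$.
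\item[$(ii)$] $\|h\|_2\le Cs^{-1/2}(\|AP_sZh\|+\lambda_n\|h\|_1)$, for each fixed $s\ge1$.
\item[$(iii)$] $\|Zh-g\|_\infty\le Ce(\lambda_n\|h\|_1+\|Ag\|)+e^{-1}\|Zh-g\|$, for all $g$ and all $e\in(0,1]$.
\end{description}
\end{lem}
\begin{proof}
In the basis $\{e_i\}$, the map $h\mapsto\sqrt mAP_sBh$ is a $d\times p$ matrix $G$ of independent standard normal entries. Here $d\le sm$, and $d\ge sm/4$ for fixed $s$ and large $n$. By (\ref{drift}), replacing $B$ by $Z$ changes $Gh$ by a vector of norm at most $K\|h\|_1$.

$(i)$ For a bounded set $H\subset\mathbb R^p$, Chevet's inequality (Gordon (1985)) states that
\[E\sup_{h\in H}\|Gh\|_2\le\sqrt d\sup_{h\in H}\|h\|_2+E\sup_{h\in H}(Gh)_1.\]
Take $H=\{h:\sqrt{sm}\|h\|_2+\sqrt{2\log(2p)}\|h\|_1\le1\}$. The right side is at most $2$. By Gaussian concentration, the supremum exceeds $3$ with probability at most $\exp(-sm/2)$. A union bound gives
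\[\|AP_sZh\|\le C(\sqrt s\|h\|_2+\lambda_n\|h\|_1),\qquad s=1,2,4,\ldots.\]
Now use $\|P_s^\perp Zh\|\le\sum_{l:2^l>s}2^{1-l}\|AP_{2^l}Zh\|$.

$(ii)$ By Theorem 1 of Raskutti {\it et al}.\ (2010), there are universal constants $c_1,c_2>0$ such that, with probability at least $1-c_1\exp(-c_2d)$,
\[\|Gh\|_2\ge\tfrac14\sqrt d\|h\|_2-9\sqrt{\log p}\|h\|_1\quad\text{for all }h.\]
The claim follows because $\sqrt{\log p}\le C\sqrt m\lambda_n$.

$(iii)$ A union bound over at most $p^3$ normal variables gives $|Z_{t_k}^j-Z_{t_l}^j|\le Cr\sqrt{|k-l|/n}$ for all $j,k,l$. Together with Schwarz's inequality for $g$, this shows that $x:=Zh-g$ satisfies
\[|x_k-x_l|\le C(\lambda_n\|h\|_1+\|Ag\|)\sqrt{m|k-l|/n}.\]
Any window of $\lceil e^2n/m\rceil$ consecutive indices contains an $l$ with $|x_l|\le\|x\|/e$. Choose a window containing $k$.
\end{proof}

Summing $(i)$ over dyadic bands gives
\begin{equation}\label{star}
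\|Zh-g\|_*\le C(\|Zh-g\|+\|h\|_2+\lambda_n\|h\|_1+\|Ag\|).
\end{equation}
Put $N(u):=\lambda_n\|u\|_1+\|Zu\|$. Taking $s=1$ in $(ii)$ and $e=1$ in $(iii)$, we obtain
\begin{equation}\label{N}
\|u\|_2+\|Zu\|_*+\|Zu\|_\infty\le CN(u)\quad\text{for all }u\in\mathbb R^p.
\end{equation}

The next two lemmas show, with matching constants, that producing a path $g$ from the irrelevant covariates costs $\|Ag\|/\lambda_n$ in $l_1$ norm.

\begin{lem}\label{direction}
Let $g$ be $\mathcal G$-measurable. For all $h$ with $h_{T_0}=0$,
\[|\ip g{Zh}|\le\|A^{-1}g\|\{(1+o(1))\lambda_n\|h\|_1+o_p(1)\|h\|_2\}.\]
If $g$ is $\sigma(U,W)$-measurable, this holds for all $h$.
\end{lem}
\begin{proof}
We may assume that $g\ne0$. For the indices concerned, the variables $G_j:=\sqrt m\ip g{B^j}/\|A^{-1}g\|$ are standard normal. Hence
\[E\sum_j(|G_j|-r)_+^2\le Cpr^{-3}\exp(-r^2/2)=Cmr^{-3}=o(m).\]
Thus $|\sum_jh_jG_j|\le r\|h\|_1+o_p(\sqrt m)\|h\|_2$. By (\ref{drift}), the drifts add at most $K\|h\|_1$ to this bound. Finally, $(r+K)/\sqrt m\sim\lambda_n$.
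\end{proof}

\begin{lem}\label{quotient}
Put $L:=(\log n)^2$. For every $g\in\mathbb R^{n-1}$ there is $h=h(g)$ with $h_{T_0}=0$ and
\begin{align*}
\lambda_n\|h\|_1&\le(1+o(1))\|Ag\|,&\|h\|_2&\le L^{-1/2}\|Ag\|,\\
\|Zh-g\|&\le CL^{-1}\|Ag\|,&|\ip\eps{Zh-g}|&\le o_p(1)\|Ag\|.
\end{align*}
\end{lem}
\begin{proof}
Let $d\in[Lm/4,Lm]$ be the rank of $P_L$. Let $t$ be the point at which the upper tail of the standard normal law equals $32d\log(3p)/p$. Since $\log\{p/(32d\log(3p))\}=r^2/2-O(\log\log p)$, we have $t\sim r$.

Fix a unit vector $z$ in the range of $P_L$. The number of $j\notin T_0$ with $\sqrt m\ip z{AB^j}\ge t$ is binomial with mean at least $16d\log(3p)$. By Chernoff's bound it is less than $d$ with probability at most $(3p)^{-2d}$. The unit sphere has a $1/p$-net with at most $(3p)^d$ points, and $\max_j\sqrt m\|P_LAB^j\|\le p$ with probability at least $1-d/p$. Therefore every unit vector $z$ in the range of $P_L$ has $d$ indices $j\notin T_0$ with
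\[\sqrt m\ip z{AZ^j}\ge t':=t-1-K.\]

Let $H:=\{h:h_{T_0}=0,\ \|h\|_1\le1,\ \|h\|_\infty\le1/d\}$. Averaging over these indices shows that the convex set $\{\sqrt mP_LAZh:h\in H\}$ has support function at least $t'$ on the unit sphere. So it contains the ball of radius $t'$. Hence there is $h\in(\sqrt m\|Ag\|/t')H$ with $P_LZh=P_Lg$.

The first two bounds follow because $t'\sim r\to\infty$ and the elements of $H$ have $l_2$ norm at most $d^{-1/2}$. Since $Zh-g=P_L^\perp(Zh-g)$, the third follows from Lemma \ref{design} $(i)$. By Lemma \ref{direction},
\[|\ip\eps{Zh-g}|=|\ip{P_L^\perp\eps}{Zh-g}|\le C\|A^{-1}P_L^\perp\eps\|\,\|Ag\|,\]
and (\ref{tails}) gives the fourth.
\end{proof}

We apply Lemma \ref{direction} outside $T_0$, and Lemma \ref{certificate} with (\ref{slack}) on $T_0$. For all $u$ and $h$ this yields
\begin{align}
\ip{\rho^*}{Zu}&\le\lambda_n\|u\|_1+o_p(1)N(u),\label{F1}\\
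\ip v{Zh}&\le\Lambda\lambda_n(\|h_{T_0^c}\|_1+\chi^Th)+o_p(1)(\lambda_n\|h\|_1+\|h\|_2).\label{F2}
\end{align}
Inequality (\ref{F2}) is asserted only for $\lambda<\infty$. Inequality (\ref{F1}) also holds for $\lambda=\infty$, since $\ip{\rho^*}{Z^j}=O_p(1)$ for $j\in T_0$.

\subsection{The gradient of the log-quasi-likelihood}
For $g\in\mathbb R^{n-1}$, define the nonlinear residual
\[\rho(g):=\frac{w\exp\{2\delta(V-g)\}-1}{2\delta}.\]
In both cases $\log\sigma=\theta_0^TZ+\delta U$. As $Z_0=0$, we have $u^T\psi_n(\bar\theta+\delta h)=(2\delta/m)\ip{\rho(Zh)}{Zu}$. Therefore
\begin{equation}\label{feasible}
\bar\theta+\delta h\in\mathcal C_n\iff|\ip{\rho(Zh)}{Zu}|\le\lambda_n\|u\|_1\ \text{ for all }u.
\end{equation}
With $x:=V-g$, the error of linearization is
\[R(g):=\rho(g)-(y-g)=\frac{w-\xi^2}{2\delta}+(w-1)x+w\frac{\exp(2\delta x)-1-2\delta x}{2\delta}.\]
The last term is at most $\delta wx^2\exp(2\delta|x|)$ in absolute value. So Lemma \ref{weights} gives, for all $z$,
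\begin{equation}\label{remainder}
\begin{split}
|\ip{R(g)}z|\le{}&o_p(1)(1+\|x\|_*)\|z\|_*\\
&+2\delta\exp(2\delta\|x\|_\infty)\|x\|_*\min\{\|x\|_\infty\|z\|_*,\ \|z\|_\infty\|x\|_*\}.
\end{split}
\end{equation}

Let $h^*:=h(f)$ be given by Lemma \ref{quotient}, and put
\[x^*:=V-Zh^*=(\rho^*-\eps)+(f-Zh^*).\]
Lemmas \ref{certificate}, \ref{design} $(iii)$ and \ref{quotient}, together with (\ref{star}), show that
\begin{equation}\label{hstar}
\begin{gathered}
\lambda_n\|h^*\|_1\le\Lambda+o_p(1),\qquad\|h^*\|_2+\|Zh^*-f\|=o_p(1),\\
\|x^*\|_*=O_p(1),\qquad\delta\|x^*\|_\infty=o_p(1).
\end{gathered}
\end{equation}
The following inequalities hold on all of $\mathbb R^p$. This is what allows us to handle the non-convex set $\mathcal C_n$.

\begin{lem}\label{monotone}
Put $M(u):=\ip{\rho^*-\rho(Zh^*+Zu)}{Zu}$. For all $u$, we have $M(u)\ge-o_p(1)N(u)$ and
\[\|Zu\|^2\le C\{1+\delta N(u)\}M(u)_++o_p(1)\{1+N(u)\}^2.\]
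\end{lem}
\begin{proof}
With $z:=Zu$, we have
\[M(u)=\ip{Zh^*-f}z-\ip{R(Zh^*)}z+\ip{\rho(Zh^*)-\rho(Zh^*+z)}z.\]
The first two terms are $o_p(1)N(u)$ by (\ref{N}), (\ref{remainder}) and (\ref{hstar}). Since $t(1-\exp(-t))\ge t^2/(1+|t|)$ for real $t$, the third is at least
\[\exp(-2\delta\|x^*\|_\infty)\frac{\ip{wz}z}{1+2\delta\|z\|_\infty}\ge0.\]
It remains to use $\|z\|_\infty\le CN(u)$ and $\|z\|^2\le\ip{wz}z+o_p(1)N(u)^2$, which follow from (\ref{N}) and Lemma \ref{weights}.
\end{proof}

\begin{lem}\label{upper}
The vector $\hat h:=(\hat\theta_n-\bar\theta)/\delta$ satisfies
\[\frac{\lambda_n}\delta(\|\bar\theta+\delta\hat h\|_1-\|\bar\theta\|_1)\le\Lambda+o_p(1).\]
\end{lem}
\begin{proof}
Let $u$ minimize $-l_n(\bar\theta+\delta h^*+\delta u)/n+\gamma\delta\|u\|_1$, and write $N:=N(u)$. The optimality conditions give $\bar\theta+\delta(h^*+u)\in\mathcal C_n$ and
\[M(u)=\ip{\rho^*}{Zu}-\lambda_n\|u\|_1.\]
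By (\ref{F1}), $M(u)\le o_p(1)N$. Hence $\|Zu\|=o_p(1)(1+N)$ by Lemma \ref{monotone}. For fixed $s$, Lemma \ref{direction} and (\ref{N}) give
\[|\ip{\rho^*}{Zu}|\le(\|\rho^*-\eps\|+\|P_s\eps\|)\|Zu\|+C\|A^{-1}P_s^\perp\eps\|N.\]
Let $n\to\infty$ and then $s\to\infty$. By (\ref{tails}), we get $\ip{\rho^*}{Zu}=o_p(1)(1+N)$. The lower bound on $M(u)$ now gives $\lambda_n\|u\|_1=o_p(1)(1+N)$. Thus $N=o_p(1)(1+N)$, that is, $N=o_p(1)$. The definition of $\hat\theta_n$ gives $\|\hat\theta_n\|_1\le\|\bar\theta\|_1+\delta\|h^*\|_1+\delta\|u\|_1$, and (\ref{hstar}) completes the proof.
\end{proof}

\begin{lem}\label{main}
If $\lambda<\infty$, then
\[\|Z\hat h-f\|\to^p0,\qquad\|\hat h\|_2\to^p0,\qquad\lambda_n\|\hat h\|_1\to^p\Lambda.\]
\end{lem}
\begin{proof}
Put $u:=\hat h-h^*$, $N:=N(u)$, $\hat\rho:=\rho(Z\hat h)$ and $x:=V-Z\hat h=x^*-Zu$. Lemma \ref{upper} and the subgradient inequality give
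\begin{equation}\label{minimal}
\lambda_n(\|\hat h_{T_0^c}\|_1+\chi^T\hat h)\le\Lambda+o_p(1).
\end{equation}

{\it Step 1: $N=O_p(1)$.} By (\ref{F1}) and (\ref{feasible}), $M(u)\le2\lambda_n\|u\|_1+o_p(1)N$. In Case I, $\lambda_n\|\bar\theta\|_1$ is bounded, so Lemma \ref{upper} gives $\lambda_n\|u\|_1=O_p(1)$. In Case II, $\lambda_n=1$, and (\ref{minimal}) gives $\|u\|_1\le O_p(1)+2\sqrt S\|u\|_2$. Lemma \ref{design} $(ii)$ with a large fixed $s$ turns this into $\|u\|_1\le O_p(1)+C\|Zu\|$. Recall also that $\delta\to0$ in Case II. In both cases, Lemma \ref{monotone} therefore yields
\[N^2\le O_p(1)+C\|Zu\|^2\le O_p(1)(1+N)+o_p(1)(1+N)^2.\]
Hence $N=O_p(1)$. By (\ref{N}) and (\ref{hstar}), the quantities $\lambda_n\|\hat h\|_1$, $\|\hat h\|_2$, $\|Zu\|_*$, $\|x\|_*$ and $\delta\|x\|_\infty$ are all $O_p(1)$.

{\it Step 2: $\|A^{-1}\hat\rho\|\le1+o_p(1)$.} We have
\begin{equation}\label{resid}
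\hat\rho-\eps=\frac{w-\xi^2}{2\delta}+w\frac{\exp(2\delta x)-1}{2\delta},
\end{equation}
so $\|\hat\rho-\eps\|=O_p(\log n)=o_p(L)$. For any $g$, let $h=h(g)$. By (\ref{feasible}) and Lemma \ref{quotient},
\[\ip{\hat\rho}g=\ip{\hat\rho}{Zh}-\ip\eps{Zh-g}-\ip{\hat\rho-\eps}{Zh-g}\le(1+o_p(1))\|Ag\|.\]
This is uniform in $g$, which proves the claim.

{\it Step 3: $\|A^{-1}(\hat\rho-\rho^*)\|=o_p(1)$.} By (\ref{F2}), (\ref{minimal}) and Lemma \ref{certificate},
\[\ip v{Z\hat h}\le\Lambda^2+o_p(1)=\ip vf+o_p(1).\]
We have $\hat\rho-\rho^*=f-Z\hat h+R(Z\hat h)$. Since $\delta\|v\|_\infty=o_p(1)$, (\ref{remainder}) gives $\ip v{R(Z\hat h)}=o_p(1)$. Hence $\ip v{\hat\rho-\rho^*}\ge-o_p(1)$.

Next, $\ip{Z\eta}{\hat\rho}\le\lambda_n\|\eta\|_1$ by (\ref{feasible}), whereas $\ip{Z\eta}{\rho^*}\to^p\lambda\|\eta\|_1$ by Lemma \ref{certificate} and (\ref{slack}). In view of (\ref{drift}) and Step 2, this gives $\ip{B\eta}{\hat\rho-\rho^*}\le o_p(1)$. Now (\ref{dual}) implies $\ip{A^{-2}\rho^*}{\hat\rho-\rho^*}\ge-o_p(1)$. Therefore
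\[\|A^{-1}(\hat\rho-\rho^*)\|^2=\|A^{-1}\hat\rho\|^2-\|A^{-1}\rho^*\|^2-2\ip{A^{-2}\rho^*}{\hat\rho-\rho^*}\le o_p(1).\]

{\it Step 4: the three limits.} For fixed $s$, Step 3 gives
\[|\ip{\rho^*-\hat\rho}{P_sZu}|\le s\|Zu\|\,\|A^{-1}(\rho^*-\hat\rho)\|=o_p(1).\]
Put $z:=P_s^\perp Zu$, and write $\rho^*-\hat\rho=(\rho^*-\eps)-(\hat\rho-\eps)$. By (\ref{resid}), Schwarz's inequality with the weights $w$, and Lemma \ref{weights},
\[|\ip{\rho^*-\hat\rho}z|\le O_p(1)(\|z\|+\ip{wz}z^{1/2})\le O_p(1)s^{-1/4}+o_p(1),\]
where the $O_p(1)$ factor does not depend on $s$. Thus $M(u)=o_p(1)$, and Lemma \ref{monotone} gives $\|Zu\|=o_p(1)$. With (\ref{hstar}), this is the first limit.

Lemma \ref{design} $(ii)$ gives
\[\|\hat h\|_2\le Cs^{-1/2}(\|Af\|+s\|Z\hat h-f\|+\lambda_n\|\hat h\|_1).\]
Letting $n\to\infty$ and then $s\to\infty$, we obtain the second limit.

The first limit implies $\ip v{Z\hat h}\to^p\Lambda^2$, and the second implies $\hat h_{T_0}\to^p0$. So (\ref{F2}) gives $\lambda_n\|\hat h\|_1\ge\Lambda-o_p(1)$, and (\ref{minimal}) gives the reverse bound.
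\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[Proof of Theorem \ref{coef}]
Here $\bar\theta=\st(\theta_0,\tau)$ and $\hat h=\hat\theta_n-\bar\theta$. If $\lambda<\infty$, the limits in $(i)$ and $(ii)$ are given by Lemma \ref{main}. If $\lambda=\infty$, then $\bar\theta=0$, and Lemma \ref{upper} gives $\|\hat\theta_n\|_1=O_p(1/\lambda_n)=o_p(1)$. The assertions on consistency follow because $\bar\theta=\theta_0$ exactly when $\lambda=0$.

For $(iii)$, we have $\lambda_n\sim r/\sqrt m\to0$, so $(i)$ covers $q\ge2$. Since $\|\cdot\|_1\ge\|\cdot\|_q$, it remains to consider $q\in(1,2)$. Let $q'>2$ be the conjugate exponent. As $\beta=\eta=0$, the vector $v$ is $\sigma(U,W)$-measurable. Define $G_j$ as in the proof of Lemma \ref{direction}, with $g=v$. Lemma \ref{main} and (\ref{drift}) give
\[\sum_j\hat h_jG_j=\sqrt m(\Lambda+o_p(1)),\qquad r\|\hat h\|_1=\sqrt m(\Lambda+o_p(1)).\]
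For a fixed $e\in(0,1)$, it follows that
\[\sum_j|\hat h_j|\{|G_j|-(1-e)r\}_+\ge\sqrt m(e\Lambda+o_p(1)).\]
On the other hand,
\[E\sum_j\{|G_j|-(1-e)r\}_+^{q'}\le C_qp\exp\{-(1-e)^2r^2/2\}\le C_qmp^{2e}.\]
H\"older's inequality gives $1/\|\hat h\|_q=O_p(m^{1/q'-1/2}p^{2e/q'})$. Since $m\ge n^c$ and $p$ grows polynomially, this tends to zero when $e$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fit}]
Here $\hat h=\hat\theta_n-\theta_0$. Under the stated boundary conditions,
\[(A^2g)_k=-(n/m)^2(g_{k+1}-2g_k+g_{k-1}).\]
The trend therefore minimizes $\|y-g\|^2+a^{-4}\|A^2g\|^2$ and equals $Fy=f$. The first claim is the first limit of Lemma \ref{main}. Since $m\mathcal L_n=\|Z\hat h-U\|^2$, the second follows from the first and Lemma \ref{certificate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Here $(\hat\theta_n-\theta_0)/\delta=\hat h-\beta$ and $\lambda_n=1$. Lemma \ref{main} gives $\|\hat h\|_2\to^p0$ and $\|\hat h\|_1\to^p\Lambda$. By interpolation, $\|\hat h\|_q\to^p0$ for every $q>1$. Since $\beta$ is supported on $T_0$, we also obtain
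\[\|\hat h-\beta\|_1\to^p\|\beta\|_1+\Lambda=(6+4\sqrt2)S^2.\qedhere\]
\end{proof}

\end{document}
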